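\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\title{Hard satisfiable instances for DPLL-type algorithms with
Weisfeiler--Leman invariant rules and heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}[1]{\overline{#1}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\acc}{\mathit{accept}}
\newcommand{\first}{\mathit{first}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\section{Introduction}
A DPLL-type algorithm for SAT \cite{DP,DLL} is specified by its
transformation rules and by its heuristic for choosing the next
literal. On unsatisfiable formulas, one lower bound for tree-like
resolution deals with all heuristics at once. On satisfiable
formulas some restriction is unavoidable, because a heuristic may
simply point at a solution. In this paper the rules and heuristics
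may read the whole formula and compute without any limit. We only
require that they treat two formulas alike when the formulas cannot
be told apart locally, up to negating variables.

Everything determined by the Weisfeiler--Leman algorithm has this
property. Examples are occurrence counts, belief and survey
propagation started from uniform messages, graph neural networks
with anonymous literals, and the values of linear and semidefinite
relaxations.

Nikolenko \cite{Nik} constructed provably satisfiable formulas that
are hard for GUC and Randomized GUC. He asked for linear-sized
examples, and for bounds that withstand further rules such as the
resolution rule and black-and-white literals. Alekhnovich, Hirsch
and Itsykson \cite{AHI} proved exponential bounds for \emph{myopic}
algorithms, which read few signs, and for \emph{drunk} algorithms,
which choose variables arbitrarily and values at random (see also
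\cite{CEMT,Its}). They raised the problems of merging the two
classes, for which they proposed hiding the signs from the value
heuristic, and of handling learning. Later bounds cover heuristics
with small memory \cite{Gae}, and drunk clause learning without
restarts or backjumping \cite{Li}. Exponents close to $N$, the
number of variables, are known on satisfiable formulas for
algorithms that guess values at random and never backtrack
\cite{PST,WX}. The Weisfeiler--Leman algorithm is known not to
decide satisfiability \cite{PW}, but this alone says nothing about
the length of a search that it guides.

For every sufficiently large constant $k$ we construct uniquely
satisfiable formulas in $k$-CNF with $O(N)$ clauses, and prove two
unconditional bounds for them. In both, the rules must be sound, and
rules and heuristics may have Weisfeiler--Leman dimension up to a
small constant times $N$.
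\begin{itemize}
\item A backtracking algorithm succeeds within $T$ choices with
probability at most $T\,2^{-(1-2k^{-1/3})N}$
(Theorem~\ref{back}). Here the signs of the variables are random.
Restarts on a fixed schedule are allowed, and arbitrary restarts
replace $T$ by $T^2$. If the value heuristic treats the two signs
alike, the variables may be chosen in a completely arbitrary way.
\item In the latter case, an algorithm that also learns clauses by
resolution, backjumps and restarts needs $2^{\Omega(N)}$ steps
(Theorem~\ref{learn}). Its value heuristic and its rules look at the
input and the current assignment, but not at the learned clauses.
\end{itemize}
The first bound answers both questions of \cite{Nik}, for a
resolution rule whose resolvents are shorter than a small constant
times $N$. Its exponent is as large as the best one published for
plain DPLL on \emph{unsatisfiable} formulas \cite{BT}. The second
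bound combines an arbitrary choice of variables, an informed choice
of values, and learning.

The construction is probabilistic. The formulas encode linear
systems, so Gaussian elimination solves them and lies outside our
class. We also do not cover phase saving, new variables, or rules
such as blocked clause elimination, after which a wrong assignment
may satisfy the simplified formula.

Several ingredients are borrowed. The use of linear systems against
the Weisfeiler--Leman algorithm goes back to \cite{CFI,GS}, and we
use it in a form close to \cite{AD}. Neuen and Schweitzer \cite{NS}
applied it to backtracking for graph isomorphism. Our expansion
property is a variant of the robust expanders of \cite{PST}. The
walk in Section~4 follows the adversary method of \cite{PI}, and
Lemma~\ref{res} is a width argument in the style of \cite{BW}.

Section~2 defines invariance and Section~3 constructs the formulas.
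The two bounds are proved in Sections~4 and~5. Section~6 lists open
problems.

\section{Preliminaries}
We identify \emph{false} and \emph{true} with $0,1\in\FF$, and a
vector over $\FF$ with its support. Logarithms are binary. A
\emph{trail} $\rho$ is a sequence of literals on distinct variables,
read as a partial assignment. The remaining variables are
\emph{free}. We write $F[\rho]$ for the result of substituting
$\rho$ into $F$, and $\rho l$ for $\rho$ followed by the literal
$l$. A pair $(F,\rho)$ is a \emph{state}.

A \emph{flip} on a set $W$ of variables is a vector $h\in\FF^W$. It
acts on literals and clauses over $W$ by negating the variables $x$
with $h_x=1$. Fix a number $d$, and consider formulas on a common
set of variables whose clauses have fewer than $d$ literals. States
$(F,\rho)$ and $(F',\rho')$ are \emph{$d$-similar} if the two trails
list the same variables in the same order, and each set $W$ of at
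most $d$ variables has a nonempty set of flips $\HH_W$ such that:
\begin{enumerate}
\item for $W\subseteq W'$, the set $\HH_W$ consists exactly of the
restrictions to $W$ of the members of $\HH_{W'}$;
\item each $h\in\HH_W$ maps the clauses of $F$ over $W$ onto the
clauses of $F'$ over $W$, and the literals of $\rho$ over $W$ to
those of $\rho'$.
\end{enumerate}
Negating some variables throughout a state gives a similar state.
Doing so to one of two similar states keeps them similar.

A function of states is \emph{$d$-symmetric} if it takes equal
values on $d$-similar states. It is \emph{$d$-invariant} if this
holds whenever, in addition, $\rho=\rho'$. The second condition is
weaker: it lets a heuristic see which literals of the trail are
positive, and so break ties in favour of \emph{false}. Both kinds of
function may use the indices of the variables. Both conditions
become weaker as $d$ grows. The following examples show their scope
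and are not used in the proofs.

\emph{The Weisfeiler--Leman algorithm.} Represent a state by the
graph whose vertices are literals and clauses, with each literal
joined to its negation and to the clauses containing it. Colour each
vertex by its kind and its set of variables, and colour the literals
of the trail by their positions. Let two states be $d$-similar, with
clauses of length at most $w$. Then Duplicator wins the bijective
game with $\lfloor d/w\rfloor$ pebbles on their graphs. She keeps a
flip $h\in\HH_W$, where $W$ consists of the variables of the pebbled
vertices. To give a bijection, she extends $h$ to $W\cup V$
separately for each variable set $V$ of a vertex, and applies this
extension to all vertices with that variable set.

By \cite{CFI,Hel}, the Weisfeiler--Leman algorithm of dimension
$\lfloor d/w\rfloor-1$ does not distinguish the graphs. Everything
it determines is therefore $d$-symmetric. This includes parallel
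message passing from uniform messages, neural networks on this graph
without further features \cite{Mor}, and all queries of fixed-point
logic with counting. The last class contains the values of linear
programs and, to any given precision, of bounded semidefinite
programs \cite{ADH,DW}.

\emph{Transformation rules.} The same sets $\HH_W$ still witness
similarity after we substitute the trail, delete subsumed clauses,
add all resolvents on a variable, or eliminate that variable. This
holds as long as all clauses have fewer than $d$ literals. Indeed,
the premises of a resolvent $C$ on $x$ involve only $x$ and the
variables of $C$, and a flip on the variables of $C$ extends to $x$.
The other cases are checked in the same way. Similar formulas have
equally many clauses on each set of variables, and corresponding
literals occur equally often. So these rules may be iterated and
triggered by size conditions. Unit clauses and pure literals are
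treated alike in similar states, and so are black-and-white literals
\cite{Hir} defined by occurrence counts.

\emph{Myopic heuristics with hidden signs.} Suppose that at each
call a heuristic receives the state with its variables negated
afresh at random. It adaptively inspects at most $d$ variables,
together with the clauses and trail literals over them. Every
transcript has the same probability in two $d$-similar states, so
the output probabilities are $d$-symmetric.

\section{Hard linear systems}
From now on $k$ is a sufficiently large constant and $n$ is
sufficiently large in terms of $k$. Put
\begin{gather*}
\varepsilon=k^{-1/3},\qquad t=\lceil0.35\log k\rceil,\qquad
u=\lceil\varepsilon n\rceil,\qquad r=\lceil10n/k\rceil,\\
d=2\lfloor u/4000\rfloor,\qquad M=u/1000,\qquad R=M/t,\qquad
R_0=2tr.
\end{gather*}
Since $0.35\log(7/2)<0.633$, we have $R(2/7)^t\ge k^{-0.97}n$. Also
$R_0=O(n\log k/k)$ and $d^2/n=\Omega(k^{-2/3}n)$. Hence
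\begin{equation}\label{par}
R(2/7)^t>R_0\ge10r,\qquad R_0\le d^2/(16n).
\end{equation}

The columns of a matrix $A$ over $\FF$ correspond to variables. A
row vector $y$ stands for a set of rows, and $yA$ is their sum.
Vectors $y_1,\ldots,y_t$ form a \emph{chain} if
$|y_1\cup\ldots\cup y_t|\le M$ and each $y_i$ has at least $r$ rows
outside $y_1\cup\ldots\cup y_{i-1}$.

\begin{lem}\label{matrix}
Let $N=\lceil(1-\varepsilon)n\rceil$. There is an $m\times N$ matrix
$A$ of rank $N$, with $2n\le m\le3n$ and at most $k$ ones in each
row, that has the following property. For every set $U$ of at least
$u$ columns, every chain contains a vector $y_i$ with
$|y_iA\cap U|>2d$.
\end{lem}
\begin{proof}
Let $B$ be a $3n\times n$ matrix whose entries equal $1$
independently with probability $k/(2n)$. It suffices to consider
$|U|=u$. Fix $U$ and a chain, and reveal the bits $(y_iB)_j$,
$j\in U$, in order of increasing $i$. Each bit involves at least $r$
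entries that have not been used before. So it takes either value
with conditional probability at most
$(1+(1-k/n)^r)/2\le(1+e^{-10})/2<2^{-0.999}$.

As $2d\le u/1000$, the set $U$ has at most $2^{0.012u}$ subsets of
size at most $2d$. There are at most $(e/\varepsilon)^u$ sets $U$
and at most $(3en/M)^M2^{tM}$ chains. Thus the logarithm of the
probability that $B$ lacks the property is at most
\begin{multline*}
u\left(\log\frac e\varepsilon+0.001\log\frac{3000e}\varepsilon
+(0.001+0.012-0.999)t\right)\\
\le u\,(O(1)-0.01\log k),
\end{multline*}
which tends to $-\infty$ with $n$.

Delete the rows with more than $k$ ones. A row is deleted with
probability at most $e^{-k/6}$, so with probability $1-o(1)$ at
least $2n$ rows remain. Fix $x\in\FF^n$ with $|x|\ge\varepsilon n$.
A given row remains and has product $1$ with $x$ with probability at
least $(1-e^{-\varepsilon k})/2-e^{-k/6}\ge1/4$. So the kernel
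contains such an $x$ with probability at most $2^n(3/4)^{3n}=o(1)$.

A subspace of dimension $D$ contains a vector of weight at least
$D$, namely the sum of its reduced echelon basis. Hence the rank
exceeds $(1-\varepsilon)n$, and we may keep $N$ independent columns.
Deleting rows and columns preserves the property of chains.
\end{proof}

Fix this matrix. As $n$ varies, $N$ takes all sufficiently large
values. Let $F_b$ be the formula that encodes $Ax=b$, with one
clause for each assignment to the variables of an equation that
violates it. Our hard instances are the formulas $F_{Aa}$ for
$a\in\FF^N$. Each is in $k$-CNF, has at most $2^{k+1}N$ clauses, and
has $a$ as its only satisfying assignment.

\begin{lem}\label{gap}
Let $|U|\ge u$ and $2r\le s\le R$. There is a set $I$ of rows such
that, for every $V\subseteq U$ with $|V|\le2d$, the set
\[
K_V=\{y:\ yA\cap U\subseteq V,\ |y\setminus I|<r\}
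\]
is a subspace. It contains every $y$ with $yA\cap U\subseteq V$ and
$|y|\le s$. Its dimension and the weights of its vectors are at most
$ts$.
\end{lem}
\begin{proof}
Start with $I=\emptyset$. While some $y$ has $|yA\cap U|\le2d$ and
$r\le|y\setminus I|\le s$, add its rows to $I$. After $t$ additions
the chosen vectors would form a chain contradicting
Lemma~\ref{matrix}. So the process stops with $|I|\le(t-1)s$.

Now $yA\cap U\subseteq V$ and $|y\setminus I|\le s$ imply $y\in K_V$.
This applies to the sum of any two vectors of $K_V$, and to vectors
of weight at most $s$. Every vector of $K_V$ has weight less than
$|I|+r\le ts$, which also bounds the dimension.
\end{proof}

Call position $i$ of a trail \emph{exceptional} if, for some $y$
with $|y|\le R$, the set $yA$ contains the $i$-th variable of the
trail and lies within its first $i$ variables. This depends only on
the list of these $i$ variables.

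\begin{lem}\label{few}
A trail with at least $u$ free variables has at most $M$ exceptional
positions.
\end{lem}
\begin{proof}
Take one witness $y$ for each exceptional position. The vectors $yA$
form a triangular system, so the witnesses are linearly independent.
Apply Lemma~\ref{gap} to the set of free variables with $s=R$. All
witnesses lie in $K_\emptyset$, whose dimension is at most $tR=M$.
\end{proof}

In the next lemma, vectors on a subset of the variables are padded
with zeros, and $A_i$ denotes the $i$-th row.

\begin{lem}\label{local}
Let $|U|\ge u$. Let $c\in\FF^m$ satisfy $yc=0$ whenever
$yA\cap U=\emptyset$ and $|y|\le R_0$. Then there are nonempty
affine spaces $H_V\subseteq\FF^V$, for $V\subseteq U$ with
$|V|\le2d$, such that:
\begin{itemize}
\item[(i)] for $V\subseteq V'$, the projection of $H_{V'}$ to $V$ is
$H_V$;
\item[(ii)] if $h\in H_V$ and $A_i\cap U\subseteq V$, then
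$A_ih=c_i$;
\item[(iii)] $H_V$ has codimension at most $R_0$.
\end{itemize}
\end{lem}
\begin{proof}
Apply Lemma~\ref{gap} with $s=2r$. Define $H_V$ by the equations
$yAh=yc$ for $y\in K_V$. This gives (ii) and (iii), and
$H_\emptyset$ is nonempty by the assumption on $c$.

Since $K_V\subseteq K_{V'}$, the space $H_{V'}$ projects into $H_V$.
Conversely, $h\in H_V$ fails to extend to $H_{V'}$ only if it
violates a linear combination of the equations of $H_{V'}$ in which
no variable of $V'\setminus V$ occurs. As $K_{V'}$ is a subspace,
such combinations correspond exactly to the vectors of $K_V$, and
$h$ satisfies those. This proves (i), and with it nonemptiness.
\end{proof}

Now fix $a$ and write $F=F_{Aa}$. The \emph{error} of a trail $\rho$
is the vector $e\in\FF^N$ marking the assigned variables on which
$\rho$ differs from $a$. The trail is \emph{correct} if $e=0$, and
\emph{wrong} otherwise. A vector $y$ \emph{refutes} $\rho$ if $yA$
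contains no free variable and $yAe=1$. Let $\mu(\rho)$ be the least
weight of such a vector, or $\infty$ if there is none.

Call $\rho$ \emph{plausible} if $(F,\rho)$ is $d$-similar to
$(F,\rho^\circ)$, where $\rho^\circ$ is the correct trail on the
same list of variables. For $h\in\FF^V$, with $V$ a set of free
variables, let $\rho*h$ be the assignment that extends $\rho$ by
giving each $x\in V$ the value $a_x+h_x$.

\begin{lem}\label{twin}
Let $\rho$ be a trail whose set $U$ of free variables has size at
least $u$.
\begin{itemize}
\item[(a)] Let $\mu(\rho)>R_0$, and take the spaces of
Lemma~\ref{local} for $c=Ae$. If $|V|\le d$ and $h\in H_V$, then
$\rho*h$ falsifies no clause of $F$, and every trail contained in
$\rho*h$ is plausible. In particular, $\rho$ is plausible.
\item[(b)] If $\rho$ is correct, then $(F,\rho)$ is $d$-similar to a
state $(F',\rho)$ with $F'[\rho]$ unsatisfiable.
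\end{itemize}
\end{lem}
\begin{proof}
(a) The condition on $\mu(\rho)$ is exactly the assumption of
Lemma~\ref{local}. By (ii), $A_i(e+h)=0$ for every row all of whose
variables are assigned by $\rho*h$. So no clause is falsified.

For $|W|\le d$, let $\HH_W$ consist of the restrictions to $W$ of
the vectors $e+g$, where $g\in H_{V\cup(W\cap U)}$ extends $h$. By
(i), these sets are nonempty and satisfy the first condition of
similarity. By (ii), $A_i(e+g)=0$ for every row $A_i\subseteq W$, so
each of these flips permutes the clauses of $F$ over $W$. It also
turns the literals of $\rho*h$ over $W$ into literals that agree
with $a$.

(b) The space $\{y:\ yA\cap U=\emptyset\}$ has dimension at least
$m-N\ge n$. By Lemma~\ref{gap}, its vectors of weight at most $R$
span a subspace of dimension at most $M<n$. Choose $c$ orthogonal to
this subspace but not to the whole space, and put $F'=F_{Aa+c}$. No
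vector $z\subseteq U$ has $Az=c$, so $F'[\rho]$ is unsatisfiable.
Lemma~\ref{local} applies to $c$, and the sets $\HH_W=H_{W\cap U}$
witness similarity.
\end{proof}

\section{Hard formulas for backtracking}
\begin{figure}
\fbox{\parbox{12cm}{
{\bf Procedure} $\mathrm{Search}(\rho)$\\
{\bf Input:} A formula $F$ in CNF and a trail $\rho$.\\
{\bf Method:}
\begin{enumerate}
\item With probability $\acc(F,\rho)$, halt and answer
``Satisfiable''.
\item If there is no free variable, return. Otherwise choose a free
variable $x$.
\item Order the two literals of $x$, putting $l$ first with
probability $\first(F,\rho l)$.
\item For each of the two literals $l$ in turn, skip it with
probability $\cut(F,\rho l)$, and otherwise call
$\mathrm{Search}(\rho l)$.
\end{enumerate}
}}
\caption{A backtracking algorithm}\label{bt}
\end{figure}

The algorithms of this section are shown in Fig.~\ref{bt}. A
\emph{run} starts from the empty trail, and a \emph{restart}
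abandons the current run and begins a new one. Each call of the
procedure counts as one \emph{choice}. All random decisions use
fresh coins.

The transformation rules are represented by $\acc$ and $\cut$. We
require them to be \emph{sound} on all formulas:
\begin{itemize}
\item $\acc(F,\rho)=0$ if $F[\rho]$ is unsatisfiable;
\item if $F[\rho]$ is satisfiable, every free variable has a literal
$l$ such that $F[\rho l]$ is satisfiable and $\cut(F,\rho l)=0$.
\end{itemize}
Thus $\cut$ may discard satisfiable branches, as the pure literal
and black-and-white rules do. It need not justify its verdicts in
any proof system. An algorithm that maintains a simplified formula
by the rules of Section~2 accepts when that formula is empty, and
cuts when it contains the empty clause.

We consider two types of algorithms. In both, $\acc$ and $\cut$ are
sound and $d$-invariant.
\begin{itemize}
\item In \emph{type~I}, the function $\first$ and the probabilities
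of choosing each variable are fixed $d$-invariant functions.
\item In \emph{type~II}, the function $\first$ is $d$-symmetric. The
variable is chosen arbitrarily, possibly with knowledge of the whole
history and of the solution.
\end{itemize}
GUC and Randomized GUC are of both types. Drunk algorithms with the
rules of Section~2 are of type~II.

Let us run such an algorithm on $F=F_{Aa}$. We begin with three
observations.

First, \emph{a plausible trail is never cut}. Let $\rho$ be
plausible, with error $e$. Negating the variables of $e$ turns
$(F,\rho^\circ)$ into $(F_{A(a+e)},\rho)$. Therefore
\begin{equation}\label{shift}
(F_{Aa},\rho)\ \text{ is $d$-similar to }\ (F_{A(a+e)},\rho).
\end{equation}
In the second state $\rho$ agrees with the only solution. So $\cut$
vanishes there by soundness, and in the first state by invariance.

Second, \emph{the algorithm can accept only a correct trail with
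fewer than $u$ free variables}. This follows from soundness,
invariance and Lemma~\ref{twin}(b).

Third, let $\rho$ be correct and let $\rho l$ be wrong, with at
least $u$ free variables. Every $y$ that refutes $\rho l$ has the
variable of $l$ in $yA$. So \emph{if the position of $l$ is not
exceptional, then $\mu(\rho l)>R$}. In this case $\rho l$ is
plausible by Lemma~\ref{twin}(a).

We now show that a mistake of this kind is expensive.

\begin{lem}\label{trap}
Let $\pi$ be a wrong trail with $f\ge u$ free variables and
$\mu(\pi)\ge R$. If $\mathrm{Search}(\pi)$ returns, then it has made
at least $2^{f-u-M}$ choices, counting the call itself.
\end{lem}
\begin{proof}
We walk down the tree of calls from $\pi$ until $u$ free variables
remain. We keep a threshold $\theta$, initially $R$, such that the
current trail $\rho$ has $\mu(\rho)\ge\theta$. Let $x$ be the
variable chosen at $\rho$, and let $\rho_0,\rho_1$ be the two
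extensions. If both have $\mu\ge\theta$, we pick one at random. If
exactly one does, we pick that one.

Otherwise there is a \emph{conflict}. Let $y_0,y_1$ be lightest
vectors refuting $\rho_0,\rho_1$. They are too light to refute
$\rho$, so both $y_0A$ and $y_1A$ contain $x$. The errors of
$\rho_0$ and $\rho_1$ differ only in $x$, so $y_0+y_1$ refutes
$\rho$. Hence the heavier of the two vectors, call it $z$, has
$\theta/2\le|z|<\theta$. We pick the extension refuted by $z$ and
replace $\theta$ by $2\theta/7$.

Suppose that $t$ conflicts occur, with vectors $z_1,\ldots,z_t$ and
thresholds $\theta_i=R(2/7)^{i-1}$. The vectors after $z_i$ have
total weight less than $0.4\,\theta_i$. So by (\ref{par}), $z_i$ has
at least $0.1\,\theta_i\ge r$ rows outside them. The union of all
$t$ vectors has size at most $tR=M$. Thus $z_t,\ldots,z_1$ is a
chain. But no $z_iA$ meets the current set of free variables, which
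contradicts Lemma~\ref{matrix}.

Consequently $\theta>R_0$ throughout. Every trail that we pick is
plausible and is not cut, so the walk does stay in the tree of
calls.

Whenever a step is not random, some extension is refuted by a vector
$y$ with $|y|<\theta\le R$. As above, $yA$ contains $x$, so the
position is exceptional. By Lemma~\ref{few}, every walk therefore
has at least $f-u-M$ random steps. Each endpoint is reached with
probability at most $2^{-(f-u-M)}$, so there are at least
$2^{f-u-M}$ endpoints.
\end{proof}

Next we show that such mistakes cannot be avoided. The correct
trails met in a run form a path. We claim that at each
non-exceptional position of this path that leaves at least $u$ free
variables, the correct literal is put first with conditional
probability $1/2$.

For type~II this holds for every $a$ and every history. The two
extensions are $d$-similar, so $\first$ takes the same value on
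both.

For type~I, choose $a$ uniformly at random. Generate the path of
correct trails on its own, drawing at each of them the variable and
the first literal. The heuristics depend only on the state, so the
calls made on wrong trails do not affect this process. We show by
induction that, given the process so far, $a$ is uniform on the free
variables.

Changing $a$ on free variables only negates these variables in the
formula. So the choice of $x$ is independent of these bits of $a$.
For the same reason, among these bits $\first(F_{Aa},\rho l)$ can
depend only on $a_x$. Hence the other bits stay uniform once the
first literal and $a_x$ are revealed, which completes the induction.
At a non-exceptional position, (\ref{shift}) and the third
observation show that $\first(F_{Aa},\rho l)$ does not depend on
$a_x$ either. The claim follows.

Finally, consider a run of at most $T$ choices, and put
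$L=\lfloor N-u-M-\log T\rfloor-1$. By the second observation, a
successful run passes through the first $L$ positions of the correct
path. By Lemma~\ref{few}, at least $L-M$ of them are not
exceptional. If the wrong literal is put first at one of these, it
is not cut, and by Lemma~\ref{trap} the call on it does not return
within $T$ choices. So the run succeeds with probability at most
\[
2^{-(L-M)}\le4T\,2^{-(N-u-2M)}\le T\,2^{-(1-2\varepsilon)N}.
\]
(If $L\le M$, this bound is trivial.) When the runs have lengths
$T_1,T_2,\ldots$ fixed in advance, we add up their bounds. With
arbitrary restarts, there are at most $T$ runs of at most $T$
choices each. We have thus obtained our first result.

\begin{thm}\label{back}
For every sufficiently large $k$ there is $\gamma>0$ such that the
following holds for all sufficiently large $N$. There are formulas
$F_{Aa}$, $a\in\FF^N$, in $k$-CNF with $N$ variables and at most
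$2^{k+1}N$ clauses, where $a$ is the only solution of $F_{Aa}$. An
algorithm of type~I or~II with invariance parameter at most
$\gamma N$ answers ``Satisfiable'' on $F_{Aa}$ within $T$ choices
with probability at most
\[
T\,2^{-(1-2k^{-1/3})N},
\]
provided that it does not restart or restarts on a schedule fixed in
advance. With arbitrary restarts the bound holds with $T^2$ in place
of $T$. For type~I the vector $a$ is uniformly random. For type~II
the bounds hold for every $a$.
\end{thm}

The term $2k^{-1/3}$ cannot be replaced by $o(1/k)$, because the
algorithm of \cite{PPZ} is of type~II. The square is also needed. An
algorithm may restart whenever one of its first $N/2$ values is
wrong, and search exhaustively otherwise. It makes $O(N2^{N/2})$
choices on average.

\section{Hard formulas for clause learning}
\begin{figure}
\fbox{\parbox{12cm}{
{\bf One step of a learning algorithm}\\
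{\bf Data:} A set of clauses $\Gamma$, initially $F$, and a trail
$\rho$, initially empty.\\
{\bf Method:} Do any one of the following.
\begin{enumerate}
\item Add to $\Gamma$ a resolvent of two of its clauses, or delete a
clause.
\item Take any nonempty trail $\tau$. With probability
$\cut(F,\tau)$, add to $\Gamma$ the clause $\{\n{l}:\ l\in\tau\}$.
\item \emph{Decision.} Take any free variable and append one of its
literals to $\rho$, choosing $l$ with probability
$\first(F,\rho l)$.
\item \emph{Forced choice.} Let $\rho'$ be $\rho$ itself or the part
of $\rho$ before some decision. If $\Gamma[\rho']$ has a unit clause
$\{l\}$, replace $\rho$ by $\rho'l$.
\item \emph{Restart.} Make $\rho$ empty and keep $\Gamma$.
\item With probability $\acc(F,\rho)$, answer ``Satisfiable''.
\end{enumerate}
}}
\caption{An algorithm with learning, backjumping and restarts}
\label{cl}
\end{figure}

An algorithm that learns has two further ways out of a mistake. It
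can reuse clauses derived in other branches. It can also jump back
over a wrong decision without refuting it, and then try that
variable again. In this section we show that the same formulas
withstand both.

The model is shown in Fig.~\ref{cl}. As in type~II, $\acc$ and
$\cut$ are sound and $d$-invariant, and $\first$ is $d$-symmetric.
Everything else is arbitrary and may depend on the history and the
solution. Step~4 covers unit propagation, chronological backtracking
and backjumping with an asserting clause. The three observations of
Section~4 remain valid. Put $q=d^2/(8n)$.

\begin{lem}\label{res}
Let $\pi$ be a trail with at least $u$ free variables and
$\mu(\pi)>R_0$. Before $2^{q/4-1}$ steps have been made, $\Gamma$
contains no clause falsified by $\pi$.
\end{lem}
\begin{proof}
Fix an execution of fewer than $2^{q/4-1}$ steps. Let $U$ be the set
of free variables of $\pi$, and take the spaces $H_V$ of
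Lemma~\ref{twin}(a). Call a clause \emph{long} if it has at least
$d/2$ variables in $U$. The clauses of $F$ are not long.

Choose $V_0\subseteq U$ of size $d/2$, and then $h_0\in H_{V_0}$,
uniformly at random. A long clause has on average at least $2q$
variables in $V_0$. By the Chernoff bound for sampling without
replacement, it has fewer than $q$ with probability at most
$e^{-q/4}$. If it has at least $q$, then $\pi*h_0$ falsifies all
these literals with probability at most $2^{R_0-q}\le2^{-q/2}$, by
Lemma~\ref{local}(iii) and (\ref{par}). The two probabilities add up
to at most $2^{1-q/4}$. So we can fix $V_0$ and $h_0$ such that
$\pi*h_0$ satisfies every long clause of the execution.

Suppose that $\pi$ falsifies a clause of the execution. We walk back
through its derivation. We keep a clause $C$ and an extension
$h\in H_V$ of $h_0$ such that $\pi*h$ falsifies $C$, where $V$
consists of $V_0$ and the variables of $C$ in $U$. Such a clause is
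not long, so $|V|<d$.

If $C$ is a resolvent on $x$, we extend $h$ to $x$ when $x\in U$,
using Lemma~\ref{local}(i). One of the two premises is now
falsified. We move to it and restrict $h$ accordingly.

The walk ends at a clause of $F$ or at a clause added in step~2. The
first case contradicts Lemma~\ref{twin}(a). In the second case
$\tau$ is contained in $\pi*h$. So $\tau$ is plausible and cannot
have been cut.
\end{proof}

Now consider an execution of $T<2^{q/4-1}$ steps, and put
$\ell=N-u$. To succeed, some run must reach a correct trail of
length $\ell$. Every forced choice on this trail is at an
exceptional position. Indeed, if $l$ is forced after $\rho'$, then
$\rho'\n{l}$ falsifies a clause of $\Gamma$. At a non-exceptional
position this contradicts the third observation and Lemma~\ref{res}.

It remains to account for repeated attempts within a run. The
\emph{shape} of a trail is the word that records which of its
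literals are decisions and which are forced. Order the shapes
lexicographically, with a proper prefix before its extensions and
``decision'' before ``forced''. Steps~3 and~4 strictly increase the
shape. Hence each shape occurs at most once in a run. Also, every
prefix of the current trail has itself been the trail at some moment
of the run.

Label each position of a correct trail of length $\ell$ as forced,
as an exceptional decision, or as an \emph{ordinary} decision. By
Lemma~\ref{few}, at most $M$ positions are not ordinary. So there
are at most $(2eN/M)^M\le2^{N/8}$ labellings.

Fix a labelling. It determines the shape of every prefix. For each
ordinary position, at most one step of the run creates a trail with
the shape of the prefix ending there. These steps occur in the order
of the positions. For the labelling to be realized, each of them
must be a decision made from a correct trail at a non-exceptional
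position, and must pick the correct literal. As in Section~4, this
has conditional probability at most $1/2$.

So a given run realizes the labelling with probability at most
$2^{-(\ell-M)}\le2^{-7N/8}$. Summing over the labellings and over at
most $T$ runs bounds the probability of success by $T\,2^{-3N/4}$.
Since $q=\Omega(N)$ for fixed $k$, this gives our second result.

\begin{thm}\label{learn}
For every sufficiently large $k$ there are $\gamma,\delta>0$ such
that the following holds for all sufficiently large $N$ and every
formula $F_{Aa}$ of Theorem~\ref{back}. Consider an algorithm as in
Fig.~\ref{cl} in which, for some $d\le\gamma N$, the functions
$\acc$ and $\cut$ are sound and $d$-invariant and $\first$ is
$d$-symmetric. It answers ``Satisfiable'' on $F_{Aa}$ within
$2^{\delta N}$ steps with probability at most $2^{-N/2}$, however it
chooses variables, resolvents, deletions, backjumps and restarts.
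\end{thm}

\section{Further work}
The best savings in the exponent that an algorithm of type~I or~II
can achieve with scheduled restarts lie between $1/k$ and
$2k^{-1/3}$, and we do not know their true order. We have also not
proved Theorem~\ref{learn} for $k=3$. Our count of shapes needs
exceptional positions to be rare, and this is where a large $k$ is
used.

A broader problem is to go beyond invariance. Gaussian elimination
solves our formulas, so rules that use linear algebra call for
different instances. Phase saving, and value heuristics that read
the learned clauses, can remember a sign for every variable, and
then our similarity argument no longer applies. It remains to find a
comparably general restriction on such heuristics under which an
unconditional lower bound holds.

\end{document}
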